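# Stationary points of anisotropic random dynamical systems: how exact is the replica calculation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the stationary points of an $N$-dimensional system driven by a linear force and a stationary Gaussian force that need be neither isotropic nor conservative. Under a mean-field condition on the Jacobian, we prove that the replica-symmetric saddle point gives the logarithm of the mean count up to $O(\ln N)$, which is optimal, and we reduce it to a closed variational formula. The trivialization transition occurs when the spectral radius of an explicit positive map crosses one. Below it, the mean count tends to one. Above it, if the covariance of the Jacobian is uniformly nondegenerate, the large $N$ limit and the removal of the regulator fail to commute by a factor that is always $\sqrt2$.

## 1. Introduction

May's stability criterion for a large ecosystem [1] concerns a single equilibrium and its random stability matrix. Fyodorov and Khoruzhenko [2] studied a global quantity instead, the mean number $\langle\mathcal N\rangle$ of stationary points of
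$$\frac{dx}{dt}=-Ax+f(x),\qquad x\in\mathbb R^N. \tag{1}$$
They took $A=\mu\mathbb 1$ and an isotropic Gaussian force whose Jacobian has, up to relative corrections of order $1/N$, the covariance
$$\langle J_{ij}J_{kl}\rangle=\frac\Delta N\big[\delta_{ik}\delta_{jl}+\tau(\delta_{ij}\delta_{kl}+\delta_{il}\delta_{jk})\big]. \tag{2}$$
Here $\tau\in[0,1]$ is the weight of the conservative part. With $m=\mu/\sqrt\Delta$, they found that $N^{-1}\ln\langle\mathcal N\rangle$ tends to
$$\sigma(m)=\frac{m^2-1}{2}-\ln m\quad(m<1),\qquad \sigma(m)=0\quad(m\ge1).$$

Arnoulx de Pirey and van Wijland [3] recovered this result with $n-1$ replicas and a regulator $\epsilon$. Their calculation has two curious features. The parameter $\tau$ enters the saddle point only through $n\tau$, and so disappears at $n=0$. Their prefactor in the complex phase is too small by exactly $\sqrt2$, whatever $m$ and $\tau<1$, and they suggest that the limits $N\to\infty$ and $\epsilon\to0$ may not commute. We ask whether these features are peculiar to the solvable isotropic model. We show that neither requires isotropy.

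The closest earlier results are the following. Ben Arous, Bourgade and McKenna [4] computed the complexity, up to $o(N)$, of several non-invariant gradient systems, where the Jacobian is symmetric. For non-gradient systems, Lacroix-A-Chez-Toine and Fyodorov [5] treated the covariance (2) with a diagonal $A$, under a self-averaging assumption, and left general covariance tensors open. The replica calculation of the typical count in [6] also uses an isotropic force. Osman [7] obtained precise asymptotics of mean absolute determinants for a fixed matrix plus a small real Ginibre matrix. We know of no earlier formula for general non-gradient covariances, even at the exponential scale.

## 2. Derivation

### 2.1. The setting and the results

Let $N\ge2$ and let $A$ be any invertible real matrix. Let $f$ be a centred stationary Gaussian field with $C^2$ paths and nondegenerate $f(0)$, and put $J_{ij}=\partial_jf_i(0)$. We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Frobenius norms. Scalars stand for multiples of the identity.

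The Kac–Rice formula [8, Theorem 6.2 and Proposition 6.5] gives $\langle\mathcal N\rangle$ as the integral over $x$ of the density of $f(0)$ at $Ax$, times the mean of $|\det(J-A)|$ given $f(0)=Ax$. Taking $Ax$ as integration variable, and using that $J$ and $-J$ have the same law, we get
$$\langle\mathcal N\rangle=\frac{D_0}{|\det A|},\qquad D_\epsilon=\Big\langle\det\big((A+J)(A+J)^T+\epsilon^2\big)^{1/2}\Big\rangle .$$
Up to normalization, $D_\epsilon$ is the quantity $\langle I_\epsilon^{-1}\rangle$ of [3].

Our mean-field condition is that, for some $\kappa\in(0,1]$,
$$\frac\kappa N\le\big\langle(u^TJv)^2\big\rangle\le\frac1N\qquad\text{for all unit vectors }u,v. \tag{3}$$
This is the flatness condition of random matrix theory [9]. The upper constant only fixes the unit of time. After such a rescaling, the model of [2,3] satisfies (3) for every $\tau\in[0,1]$.

For symmetric matrices $p,q$, set
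$$\mathcal Sq=\langle JqJ^T\rangle,\qquad \mathcal S^*p=\langle J^TpJ\rangle,\qquad s(p,q)=\operatorname{Tr}(p\,\mathcal Sq).$$
Let $\rho$ be the spectral radius of the map $q\mapsto A^{-1}(\mathcal Sq)A^{-T}$. For $q>0$, let $m_i(q)^2$ be the eigenvalues of $(\mathcal Sq)^{-1}AqA^T$, with $m_i(q)>0$.

**Theorem 1.** *Under (3) there is $C=C(\kappa)$ such that, for every invertible $A$,*
$$\big|\ln\langle\mathcal N\rangle-\Sigma\big|\le C\ln N,\qquad\text{where}\qquad \Sigma=\inf_{q>0}\ \sum_{i=1}^N\sigma\big(m_i(q)\big). \tag{4}$$
*Moreover*
$$\frac{\kappa^2}{\|A\|^2\|A^{-1}\|^2}\,N\sigma(\rho^{-1/2})\le\Sigma\le N\sigma(\rho^{-1/2}). \tag{5}$$

Thus $\Sigma>0$ exactly when $\rho>1$, and for well-conditioned $A$ it vanishes quadratically at the threshold. The error in (4) cannot be improved, since isotropic gradient systems have a prefactor of order $\sqrt N$ [10].

To state the second result we need the saddle point. For a real matrix $M$ and $P,Q>0$, write
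$$Z=\begin{pmatrix}P&M\\-M^T&Q\end{pmatrix},\qquad Z^{-1}=\begin{pmatrix}p&-K^T\\K&q\end{pmatrix},\qquad L(M,P,Q)=\tfrac12\ln\det Z .$$
The saddle point equations and the saddle point value are
$$P=\epsilon+\mathcal Sq,\qquad Q=\epsilon+\mathcal S^*p,\qquad U(s,M,\epsilon)=L(M,P,Q)-\tfrac12s(p,q). \tag{6}$$
We shall see that they have a unique solution for $\epsilon>0$. In the isotropic model, $(p,q,iK)$ reduce at large $N$, after rescaling, to the overlaps $(p,q,r)$ of [3] at $n=0$.

Put $U_\epsilon=U(s,A,\epsilon)$, $U_0=\lim_{\epsilon\downarrow0}U_\epsilon$, and define the prefactor $R_\epsilon=D_\epsilon e^{-U_\epsilon}$. We shall prove $U_0=\ln|\det A|+\Sigma$, so that $\langle\mathcal N\rangle=R_0e^\Sigma$.

**Theorem 2.** *Fix $\kappa,\delta>0$. Assume (3) and $\|A\|,\|A^{-1}\|\le1/\delta$.*

*(a) If $\rho\le1-\delta$, then $\langle\mathcal N\rangle=1+O(N^{-k})$ for every $k$.*

*(b) Suppose that $\rho\ge1+\delta$ and*
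$$\big\langle(\operatorname{Tr}HJ)^2\big\rangle\ge\frac\kappa N\|H\|_2^2\qquad\text{for all real }H. \tag{7}$$
*Then $R_0$ lies between two positive constants. There are $C,\epsilon_0>0$, depending only on $\kappa,\delta$, such that for every fixed $\epsilon\in(0,\epsilon_0]$,*
$$\limsup_{N\to\infty}\Big|\frac{R_0}{R_\epsilon}-\sqrt2\Big|\le C\epsilon .$$

The model of [2,3] satisfies (7) for $0<\tau<1$. Since the formula of [3] is the true asymptotics divided by $\sqrt2$, part (b) shows that it correctly describes $R_\epsilon e^\Sigma$ when $N\to\infty$ is taken before $\epsilon\to0$.

Below, $c$ and $C$ are positive constants depending only on $\kappa$, and also on $\delta$ in Sections 2.6 and 2.7.

### 2.2. Why $\tau$ drops out

Let $\nu$ be the matrix-valued spectral measure of $f$. Then
$$\langle J_{ij}J_{kl}\rangle=\int\xi_j\xi_l\,\operatorname{Re}\nu_{ik}(d\xi),$$
and $\operatorname{Re}\nu$ is symmetric and positive semidefinite. The covariance therefore lies in the convex cone generated by the tensors $u_iu_kv_jv_l$. This cone has a compact base and is closed. By Carathéodory's theorem, $J$ has the law of a finite sum of rank-one matrices with independent standard Gaussian coefficients $g_\alpha$:
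$$J=\sum_\alpha g_\alpha X_\alpha,\qquad X_\alpha=u_\alpha v_\alpha^T\neq0,\qquad s(p,q)=\sum_\alpha(u_\alpha^Tpu_\alpha)(v_\alpha^Tqv_\alpha). \tag{8}$$

Block inversion gives
$$p=(P+MQ^{-1}M^T)^{-1},\qquad q=(Q+M^TP^{-1}M)^{-1},\qquad K=Q^{-1}M^Tp=qM^TP^{-1}.$$
In particular $Pp$ and $Qq$ have the same spectrum, and
$$pPp+K^TQK=p,\qquad qQq+KPK^T=q,\qquad KPp=qQK. \tag{9}$$
Under a variation $(X,\delta P,\delta Q)$ of $(M,P,Q)$,
$$\begin{aligned}
\delta L&=\operatorname{Tr}KX+\tfrac12\operatorname{Tr}(p\,\delta P+q\,\delta Q),\\
\delta p&=-p\,\delta P\,p+K^T\delta Q\,K-a_X,&a_X&=pXK+K^TX^Tp,\\
\delta q&=-q\,\delta Q\,q+K\,\delta P\,K^T-b_X,&b_X&=KXq+qX^TK^T,\\
\delta K&=qX^Tp-KXK-K\,\delta P\,p-q\,\delta Q\,K.
\end{aligned} \tag{10}$$
At fixed $P,Q$ it follows that
$$e^{-L}\partial_X^2e^L=(\operatorname{Tr}KX)^2-\operatorname{Tr}(KXKX)+\operatorname{Tr}(pXqX^T).$$
The first two terms cancel when $X$ has rank one. Hence
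$$\sum_\alpha\partial_{X_\alpha}^2e^L=s(p,q)\,e^L. \tag{11}$$
For the replicated weight $e^{(1-n)L}$, the same two terms would leave $n(n-1)(\operatorname{Tr}KX_\alpha)^2$. This is the origin of the product $n\tau$ in [3]. The off-diagonal overlap $K$ drops out at $n=0$ for every stationary force.

### 2.3. The block matrix saddle point

From now on $s_J$ denotes the form attached to $J$. In this subsection $s$ is any form of type (8) that has *size* $t\in(0,1]$, by which we mean
$$\frac{\kappa t}N\operatorname{Tr}p\operatorname{Tr}q\le s(p,q)\le\frac tN\operatorname{Tr}p\operatorname{Tr}q\qquad(p,q\ge0).$$
Its maps are defined by $s(p,q)=\operatorname{Tr}(p\,\mathcal Sq)=\operatorname{Tr}(q\,\mathcal S^*p)$. By (3), $s_J$ has size 1.

Consider a solution of (6). In the variables $(x,y)=(\delta P,-\delta Q)$, the linearized equations with symmetric sources $a,b$ are
$$\delta p=-pxp-K^TyK-a,\quad \delta q=qyq+KxK^T-b,\quad x=\mathcal S\delta q,\quad y=-\mathcal S^*\delta p. \tag{12}$$
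Equivalently $(x,y)=\mathcal T(x,y)+(-\mathcal Sb,\mathcal S^*a)$, where
$$\mathcal T(x,y)=\big(\mathcal S(qyq+KxK^T),\ \mathcal S^*(pxp+K^TyK)\big).$$
The map $\mathcal T$ preserves positivity of pairs. By (9), the pair $\Pi=(P,Q)$ satisfies $\mathcal T\Pi=\Pi-\epsilon$, so $\mathcal T$ has spectral radius less than one.

All solutions of (6) are therefore nondegenerate. They lie in the compact set $\epsilon\le P,Q\le\epsilon+1/\epsilon$, so their number does not change as $s$ is scaled to zero. There is thus exactly one solution, and it is smooth in $(s,M,\epsilon)$. Existence and uniqueness are also a case of [11].

Since $\operatorname{Tr}Pp=\operatorname{Tr}Qq$, equation (6) gives $\operatorname{Tr}p=\operatorname{Tr}q$. Set
$$g=\frac{\operatorname{Tr}p}N,\qquad w=\epsilon+tg,\qquad\theta=\frac tN\operatorname{Tr}p^2 .$$
Then $\kappa w\le P,Q\le w$. Since $\operatorname{Tr}(Pp)^2=\operatorname{Tr}(Qq)^2$, the ratio $\operatorname{Tr}p^2/\operatorname{Tr}q^2$ lies in $[\kappa^2,\kappa^{-2}]$. The trace of (9) gives $\kappa w(\operatorname{Tr}p^2+\|K\|_2^2)\le Ng$. Using also $g\le1/\epsilon$, we obtain
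$$\|Z^{-1}\|\le\frac1{\kappa w},\qquad \kappa tg^2\le1,\qquad\theta\le\frac1\kappa,\qquad\|K\|_2^2\le\frac N{\kappa(t+\epsilon^2)}. \tag{13}$$

As $\epsilon\to0$, the direction $\Pi$ becomes a zero mode. It corresponds to the hyperbola of saddle points found in [3]. The next lemma controls all other directions uniformly in $M$ and $\epsilon$.

**Lemma 1.** *Let $(x,y)$ solve (12), and put*
$$\beta=\max(\|\mathcal Sb\|,\|\mathcal S^*a\|)\le\frac tN(\|a\|_1+\|b\|_1).$$
*Then $-(\beta/\epsilon)\Pi\le(x,y)\le(\beta/\epsilon)\Pi$. Moreover, there is a real $\lambda$ such that*
$$\|x-\lambda P\|+\|y-\lambda Q\|\le C\beta/\theta .$$

*Proof.* Let $\lambda$ be the least real number with $(x,y)\le\lambda\Pi$. Applying $\mathcal T$ gives $(x,y)\le\lambda\Pi-\lambda\epsilon+\beta$, so minimality forces $\lambda\epsilon\le\beta$. The same argument for $-(x,y)$ proves the first claim, and shows that $|\lambda|\epsilon\le\beta$.

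The pair $(z_1,z_2)=\lambda\Pi-(x,y)$ is positive semidefinite, and one of its components is singular. Each component differs from that of $\mathcal T(z_1,z_2)$ by at most $2\beta$ in norm. With
$$\ell_1=\frac tN\operatorname{Tr}(qz_2q+Kz_1K^T),\qquad\ell_2=\frac tN\operatorname{Tr}(pz_1p+K^Tz_2K),$$
the size condition therefore gives
$$\kappa\ell_j-2\beta\le z_j\le\ell_j+2\beta\qquad(j=1,2).$$
Suppose $z_1$ is singular; the other case is symmetric. Then $\ell_1\le2\beta/\kappa$. On the other hand $\ell_1\ge(\kappa\ell_2-2\beta)\,t\operatorname{Tr}q^2/N$. Since $\theta\le1/\kappa$, both $\ell_j$, and hence both $\|z_j\|$, are at most $C\beta/\theta$. ∎

When $U$ is differentiated, the terms containing $\delta p$ and $\delta q$ cancel:
$$\delta U=\operatorname{Tr}KX+Ng\,\delta\epsilon+\tfrac12(\delta s)(p,q). \tag{14}$$
By (10), the second derivative $e^{-U}\partial_X^2e^U$ is the expression found at fixed $P,Q$ plus the quadratic form
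$$\mathcal E(X)=\tfrac12\operatorname{Tr}(b_Xy-a_Xx),$$
where $(x,y)$ solves (12) with sources $a_X,b_X$. Thus (11) becomes
$$\sum_\alpha\partial^2_{X_\alpha}e^U=\big(s_J(p,q)+\mathcal E_J\big)e^U,\qquad\mathcal E_J=\sum_\alpha\mathcal E(X_\alpha). \tag{15}$$

The last identity in (9) gives $\operatorname{Tr}a_XP=\operatorname{Tr}b_XQ$, so the direction $\Pi$ does not contribute to $\mathcal E$. Lemma 1 then yields
$$|\mathcal E(X)|\le C\,\frac{\|a_X\|_1^2+\|b_X\|_1^2}{\operatorname{Tr}p^2}.$$
For $X=uv^T$ we have $\|a_X\|_1\le2|pu||K^Tv|$ and $\|b_X\|_1\le2|Ku||qv|$. Summing over $\alpha$ and using (13),
$$|\mathcal E_J|\le C\,\frac{s_J(p^2,KK^T)+s_J(K^TK,q^2)}{\operatorname{Tr}p^2}\le\frac CN\|K\|_2^2\le\frac C{t+\epsilon^2}. \tag{16}$$
This holds for every $M$, so no concentration estimate will be needed for Theorem 1.

### 2.4. Fluctuations and removal of the regulator

We trade the random matrix gradually for its saddle point, in the spirit of the interpolations of [12]. For $0<r\le1$ and $0\le t\le r$, define
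$$h(r,\epsilon)=\ln\big\langle e^{L(A+\sqrt rJ,\epsilon,\epsilon)}\big\rangle,\qquad \phi(t)=\big\langle e^{U(ts_J,\,A+\sqrt{r-t}\,J,\,\epsilon)}\big\rangle .$$
At fixed $N$ and $\epsilon>0$, the integrands and the derivatives we use grow at most polynomially in $J$. Gaussian integration by parts, (14) and (15) give $\phi'(t)=-\frac12\langle\mathcal E_Je^U\rangle$. By (16), $|\phi'|\le C\phi/(t+\epsilon^2)$. Integration gives
$$\big|h(r,\epsilon)-U(rs_J,A,\epsilon)\big|\le C\ln(1+\epsilon^{-2}). \tag{17}$$
This step does not use the invertibility of $A$.

We remove the regulator by a differential Harnack inequality, as in Li and Yau [13]. Let $[\,\cdot\,]$ denote the average with normalized weight $e^{L(A+\sqrt rJ,\epsilon,\epsilon)}$. By (11), (3) and Jensen's inequality,
$$\partial_rh=\tfrac12[s_J(p,q)]\ge\frac\kappa{2N}\big[(\operatorname{Tr}p)^2\big]\ge\frac\kappa{2N}(\partial_\epsilon h)^2 .$$
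Hence $\frac d{d\epsilon}h(1-\epsilon,\epsilon)=\partial_\epsilon h-\partial_rh\le N/2\kappa$, and
$$h(1-\epsilon,\epsilon)-\frac{N\epsilon}{2\kappa}\le\ln D_0\le h(1,\epsilon). \tag{18}$$
By (13) and (14), for any form $s$ of size 1,
$$0\le\partial_\epsilon U(s,M,\epsilon)\le N/\sqrt\kappa,\qquad0\le\partial_tU(ts,M,\epsilon)\le N/(2\kappa t). \tag{19}$$
In particular $U_0$ exists. Taking $\epsilon=1/N$ in (17)–(19) gives
$$|\ln D_0-U_0|\le C\ln N. \tag{20}$$

### 2.5. Variational form of the saddle point

Here $s=s_J$ and $M=A$. For $q'>0$, let
$$\Psi_\epsilon(q')=\sup_{Y\ge0}\Big\{L(A,\epsilon+\mathcal Sq',\epsilon+Y)-\tfrac12\operatorname{Tr}Yq'\Big\}.$$
We claim that $U_\epsilon=\min_{q'>0}\Psi_\epsilon(q')$. When $q'$ is the saddle point $q$, the expression in braces is concave in $Y$ and stationary at $Y=\mathcal S^*p$. Thus $\Psi_\epsilon(q)=U_\epsilon$.

For other $q'$ we use the logarithmic convexity familiar from matrix and operator scaling [14]. Put
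$$\ell(\xi,\eta)=L\Big(A,\ \epsilon+\sum_\alpha\xi_\alpha u_\alpha u_\alpha^T,\ \epsilon+\sum_\alpha\eta_\alpha v_\alpha v_\alpha^T\Big).$$
The function $e^{2\ell}$ is a polynomial with nonnegative coefficients. Indeed, let $Z_0$ be the matrix $Z$ at $\xi=\eta=0$, and let $V$ have columns $(u_\alpha,0)$ and $(0,v_\alpha)$. The coefficients are $\det Z_0$ times the principal minors of $V^TZ_0^{-1}V$, a matrix whose symmetric part is positive semidefinite. Consequently $\ell$ is convex in $(\ln\xi,\ln\eta)$.

At the saddle point $\xi_\alpha=v_\alpha^Tqv_\alpha$ and $\eta_\alpha=u_\alpha^Tpu_\alpha$. There the derivatives of $\ell$ in $\ln\xi_\alpha$ and in $\ln\eta_\alpha$ both equal $\xi_\alpha\eta_\alpha/2$. Choose
$$\xi'_\alpha=v_\alpha^Tq'v_\alpha,\qquad\eta'_\alpha=\xi_\alpha\eta_\alpha/\xi'_\alpha,\qquad Y=\sum_\alpha\eta'_\alpha v_\alpha v_\alpha^T .$$
Convexity gives $\ell(\xi',\eta')\ge\ell(\xi,\eta)$, while $\operatorname{Tr}Yq'=s(p,q)$. Hence $\Psi_\epsilon(q')\ge U_\epsilon$, which proves the claim.

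Now let $P>0$ and $B=q'^{1/2}A^TP^{-1}Aq'^{1/2}$. In the variable $Y'=q'^{1/2}Yq'^{1/2}$,
$$L(A,P,Y)-\tfrac12\operatorname{Tr}Yq'=\ln|\det A|+\tfrac12\big(\ln\det(Y'+B)-\ln\det B-\operatorname{Tr}Y'\big).$$
This concave function is maximal over $Y'\ge0$ at $Y'=(1-B)_+$, where its gradient is negative semidefinite and vanishes on the range of $Y'$. The maximum is $\ln|\det A|+\operatorname{Tr}\sigma(B^{1/2})$.

Since $L$ increases with $P$ and $Q$, the number $\Psi_\epsilon(q')$ is at least this maximum for $P=\mathcal Sq'$. It is at most the maximum for $P=\epsilon+\mathcal Sq'$, plus $\epsilon\operatorname{Tr}q'/2$. Therefore
$$\inf_{\epsilon>0}\Psi_\epsilon(q')=\ln|\det A|+\sum_i\sigma(m_i(q')).$$
Exchanging the infima over $\epsilon$ and $q'$ gives $U_0=\ln|\det A|+\Sigma$. With (20), this proves (4).

For (5), the Perron–Frobenius theorem for cone-preserving maps provides nonzero $p_0,q_0\ge0$ with
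$$\mathcal Sq_0=\rho Aq_0A^T,\qquad\mathcal S^*p_0=\rho A^Tp_0A .$$
Both are positive definite by (3). The choice $q=q_0$ gives the upper bound.

For the lower bound, take any $q>0$ and put $S=\mathcal Sq$ and $H=S^{1/2}p_0S^{1/2}$. Then
$$\operatorname{Tr}\big(H\,S^{-1/2}AqA^TS^{-1/2}\big)=\rho^{-1}\operatorname{Tr}H .$$
So $1/\rho$ is a weighted mean of the $m_i(q)^2$. Each weight is at most $1/N$ times the condition number of $H$, and that number is at most $\kappa^{-2}\|A\|^2\|A^{-1}\|^2$. The function $\lambda\mapsto\sigma(\sqrt\lambda)$ is convex and nonnegative, so Jensen's inequality completes the proof of Theorem 1. ∎

**Two examples.** Suppose $J$ has independent entries with variances $S_{ij}\in[\kappa/N,1/N]$, and $A=\operatorname{diag}(\mu_i)$ with $\mu_i>0$. The saddle point is then diagonal, $\rho$ is the Perron root of $(S_{ij}/\mu_i^2)$, and
$$\Sigma=\inf_{q_1,\dots,q_N>0}\ \sum_i\sigma\bigg(\mu_i\sqrt{\frac{q_i}{\sum_jS_{ij}q_j}}\bigg).$$

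For the covariance (2), the $\tau$-dependent part of $s$ is $2\tau\Delta\operatorname{Tr}(pq)/N$. By (14) it changes $U_\epsilon$ by $O(\epsilon^{-2})$. By (19) with $\epsilon=N^{-1/3}$, it changes $\Sigma$ by $O(N^{2/3})$. Solving (6) at $\tau=0$ gives, uniformly in $A$,
$$\ln\langle\mathcal N\rangle=\frac12\max_{z\ge0}\Big\{\ln\det\big(1+z(A^TA)^{-1}\big)-\frac{Nz}\Delta\Big\}+O(N^{2/3}).$$
For diagonal $A$ this is the total complexity predicted in [5].

### 2.6. The multiplicative constant below the threshold

We prove Theorem 2(a). Let $M_r=A+\sum_\alpha B_\alpha(r)X_\alpha$, with independent standard Brownian motions $B_\alpha$. The determinant is affine in each $B_\alpha$, so $\det M_r/\det A$ is a martingale of mean one. In particular $\langle\mathcal N\rangle\ge1$.

Normalize $S=Aq_0A^T$ by $\|S\|=1$, so that $\kappa\le S\le1$. Define
$$K=M_r^{-1},\qquad Y=(1-\rho r)KSK^T,\qquad E=\mathcal SY-\rho S,\qquad\varphi=\operatorname{Tr}(K^TK)^2 .$$
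Initially $E=0$ and $\varphi\le CN$. Let $T$ be the first time at which $\|E\|\ge\delta\kappa$ or $\varphi\ge N^{3/2}$, capped at 1.

Up to time $T$ we have $\mathcal SY\le S$. Consequently
$$\|K\|_2^2\le CN,\qquad(1-r)\,\mathcal SY\le M_rYM_r^T .$$
If $T<1$, the second inequality shows that $\Sigma=0$ for the linear force $M_T/\sqrt{1-T}$. By Theorem 1, the conditional mean of $|\det M_1|$ is then at most $N^C|\det M_T|$. Let $\tilde{\mathbb P}$ be the probability measure with the positive density $\det M_T/\det A$. We obtain
$$\langle\mathcal N\rangle\le1+N^C\,\tilde{\mathbb P}(T<1). \tag{21}$$

By Girsanov's theorem, $d\tilde B_\alpha=dB_\alpha-\operatorname{Tr}(KX_\alpha)\,dr$ defines Brownian motions under $\tilde{\mathbb P}$ up to time $T$. Since $X_\alpha KX_\alpha=\operatorname{Tr}(KX_\alpha)X_\alpha$, the drift of $K$ cancels:
$$dK=-\sum_\alpha KX_\alpha K\,d\tilde B_\alpha .$$
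By Itô's formula and (3), the drift of $\varphi$ is at most
$$\sum_\alpha\Big(4|K^TKu_\alpha|^2|K^Tv_\alpha|^2+2|Ku_\alpha|^2|KK^Tv_\alpha|^2\Big)\le C\varphi .$$
Its quadratic variation has rate at most $16\sum_\alpha|(K^TK)^2u_\alpha|^2|K^Tv_\alpha|^2\le C\varphi^2$. The exponential martingale inequality for $\ln\varphi$ shows that $\varphi$ reaches $N^{3/2}$ by time $T$ with probability at most $Ce^{-c\ln^2N}$.

Itô's formula also gives
$$dE=\mathcal S(KEK^T)\,dr-dF,\qquad dF=\sum_\alpha H_\alpha\,d\tilde B_\alpha,\qquad H_\alpha=\mathcal S(KX_\alpha Y+YX_\alpha^TK^T),$$
with $F_0=0$. The drift has norm at most $C\|E\|$, so Gronwall's lemma gives $\sup_{r\le T}\|E\|\le C\sup_{r\le T}\|F\|$. Moreover
$$\sum_\alpha\|H_\alpha\|^2\le4N^{-3}\|K\|_2^2\operatorname{Tr}Y^2\le CN^{-1/2}.$$
By Hölder's inequality, the drift of $\operatorname{Tr}F^{2k}$ is at most $Ck^2N^{-1/2}\operatorname{Tr}F^{2k-2}$. Induction bounds the mean of $\operatorname{Tr}F_T^{2k}$ by $C_kN^{1-k/2}$. By Doob's inequality, $\tilde{\mathbb P}(T<1)$ decays faster than any power of $N$, and (21) completes the proof. ∎

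### 2.7. The multiplicative constant above the threshold

We prove Theorem 2(b) by splitting off a Ginibre matrix from $J$. The remainder contributes a factor that is continuous at $\epsilon=0$, uniformly in $N$. The Ginibre matrix alone produces the jump.

**Regularity of the saddle point.** At $(s_J,A,\epsilon)$ with $0<\epsilon\le1$, the bound (5) gives
$$cN\le\Sigma\le U_\epsilon-\ln|\det A|\le L(A,w,w)-\ln|\det A|\le\frac{Nw^2}{2\delta^2}.$$
With (13), this shows $c\le w\le C$. Hence $q=(Q+A^TP^{-1}A)^{-1}\ge c$. Fix a constant $g_0>0$ such that $g\ge3g_0$ at all these points.

Now consider any $s$ of size 1, any $M$ and any $\epsilon\in(0,1]$ for which $g\ge g_0$. Then $w$, $\|Z^{-1}\|$ and $1/\theta$ are bounded, the last because $\theta\ge g^2$. As in the stability analysis of non-Hermitian Dyson equations [15], we fix the zero mode with the identity $\operatorname{Tr}p=\operatorname{Tr}q$.

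Suppose that a solution of (12) satisfies $\operatorname{Tr}\delta p=\operatorname{Tr}\delta q$. Inserting Lemma 1 into this equality and using (9) gives $2Ng|\lambda|\le C(\|a\|_1+\|b\|_1)$. Therefore
$$\|x\|+\|y\|\le\frac CN(\|a\|_1+\|b\|_1). \tag{22}$$

Let $\partial$ be a derivative in a direction $(\dot M,\dot\epsilon)$ with $\|\dot M\|+|\dot\epsilon|\le1$, and let $X=uv^T$. We apply (22) to three derivatives of $(P-\epsilon,\epsilon-Q)$.

- For $\partial$, the sources have bounded operator norm. Hence $\|\partial Z\|\le C$.
- For $\partial_X$, the sources have trace norm at most $C|u||v|$. Hence $\|\partial_XP\|+\|\partial_XQ\|\le C|u||v|/N$ and $\|\partial_XZ\|_1\le C|u||v|$.
- For $\partial\partial_X$, the sources come from the diagonal blocks of $Z^{-1}(\partial Z)Z^{-1}(\partial_XZ)Z^{-1}$ and of the same product with the derivatives exchanged. Their trace norm is at most $C|u||v|$. Hence $\|\partial\partial_XP\|+\|\partial\partial_XQ\|\le C|u||v|/N$.

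It follows that $|\partial\mathcal E(X)|\le C|u|^2|v|^2/N$. Since $\sum_\alpha|u_\alpha|^2|v_\alpha|^2\le N$, we conclude that
$$|\partial g|+\|\partial K\|+|\partial\mathcal E_J|\le C\qquad\text{wherever }g\ge g_0. \tag{23}$$

**The continuous factor.** Let $G$ have independent centred Gaussian entries of variance $1/N$. It is of type (8), with $s_G(p,q)=\operatorname{Tr}p\operatorname{Tr}q/N$, so (16) and (23) also hold for $\mathcal E_G$. By (7), $J$ has the law of $J'+\sqrt\kappa\,G$, with $J'$ Gaussian and independent of $G$. The singular value decomposition of $H$ and (3) give
$$\big\langle(\operatorname{Tr}HJ')^2\big\rangle\le\|H\|_1^2/N. \tag{24}$$

For $0\le r\le1$, the form $s_r=(1-r)s_J+r\kappa s_G$ has size 1. By (14)–(16), the function $U=U(s_r,M,\epsilon)$ satisfies
$$\Big(\partial_r+\tfrac12\langle\partial_{J'}^2\rangle\Big)e^U=\mathcal V e^U,\qquad\mathcal V=\tfrac12(\mathcal E_J-\kappa\mathcal E_G),\qquad|\mathcal V|\le C. \tag{25}$$
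Let $\mathbf B$ be a matrix Brownian motion with $\mathbf B_1$ distributed as $J'$, and let
$$dM^\epsilon_r=d\mathbf B_r+\big\langle J'\operatorname{Tr}(KJ')\big\rangle_{J'}\,dr,\qquad M_0^\epsilon=A,$$
where $K$ is evaluated at $(s_r,M_r^\epsilon,\epsilon)$. The drift is linear in $K$, and by (24) its operator norm is at most $\|K\|$. Itô's formula and Girsanov's theorem give, for any $\Phi\ge0$,
$$\big\langle\Phi(A+J')\,e^{U(\kappa s_G,A+J',\epsilon)}\big\rangle=e^{U_\epsilon}\Big\langle\Phi(M_1^\epsilon)\,e^{\int_0^1\mathcal V\,dr}\Big\rangle, \tag{26}$$
with $\mathcal V$ evaluated along $M^\epsilon$. Put $W_\epsilon=\langle e^{\int_0^1\mathcal V\,dr}\rangle$. By (25), $c\le W_\epsilon\le C$.

Divide (25) by $e^U$ and differentiate in $\epsilon$. Since $\partial_\epsilon U=Ng$, this shows that the drift of $g$ along $M^\epsilon$ is $\partial_\epsilon\mathcal V/N$. While $g\ge g_0$, this drift is $O(1/N)$ by (23). The gradient of $g$ in $M$ then has bounded trace norm, so by (24) its quadratic variation is also $O(1/N)$. Therefore
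$$g\ge2g_0\ \text{ along the whole path, with probability at least }1-Ce^{-cN}, \tag{27}$$
uniformly in $\epsilon\in(0,1]$.

Fix a small $\epsilon$, set $\epsilon'=N^{-2}<\epsilon$, and drive $M^\epsilon$ and $M^{\epsilon'}$ by the same $\mathbf B$. Work on the event (27) for $M^\epsilon$. As long as $\|M_r^\epsilon-M_r^{\epsilon'}\|+\epsilon$ is below a small constant, (23) keeps the segment from $(M_r^\epsilon,\epsilon)$ to $(M_r^{\epsilon'},\epsilon')$ inside $\{g\ge g_0\}$. The two drifts then differ by at most $C(\|M_r^\epsilon-M_r^{\epsilon'}\|+\epsilon)$.

For $\epsilon\le\epsilon_0$, Gronwall's lemma gives $\|M_r^\epsilon-M_r^{\epsilon'}\|\le C\epsilon$ on all of $[0,1]$. By (23) the two integrals of $\mathcal V$ differ by $O(\epsilon)$. Thus
$$W_{\epsilon'}/W_\epsilon=1+O(\epsilon)+O(e^{-cN}). \tag{28}$$

**The Ginibre factor at fixed $\epsilon$.** For the forms $t\kappa s_G$, the matrices $P=Q$, $x$ and $y$ are scalar, and $\operatorname{Tr}a_X=\operatorname{Tr}b_X$. In Lemma 1 we then have $\beta\le|\operatorname{Tr}a_X|/N$, and its first claim gives $|\mathcal E(X)|\le w(\operatorname{Tr}a_X)^2/(N\epsilon)$. Since $\langle(\operatorname{Tr}a_G)^2\rangle=4\|Kp\|_2^2/N\le4\epsilon^{-4}$, we get $\mathcal E_G=O_\epsilon(1/N)$.

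The interpolation of Section 2.4 now gives, uniformly in the matrix $B$,
$$\big\langle e^{L(B+\sqrt\kappa G,\epsilon,\epsilon)}\big\rangle=\big(1+O_\epsilon(1/N)\big)e^{U(\kappa s_G,B,\epsilon)}.$$
By (26),
$$R_\epsilon=\big(1+O_\epsilon(1/N)\big)W_\epsilon. \tag{29}$$

**The Ginibre factor at $\epsilon=0$.** The following lemma is a variant of the asymptotics in [7]. We give a proof because we need it with no assumption on the $d_i$ beyond the lower bound on $\omega$.

**Lemma 2.** *Let $\Gamma$ be an $N\times N$ matrix of independent standard Gaussians, and let $B$ have squared singular values $d_i$. Suppose that $\sum_i(d_i+\omega)^{-1}=1$ with $\omega\ge cN$. Then, uniformly in $B$,*
$$\langle|\det(B+\Gamma)|\rangle=\big(\sqrt2+o(1)\big)\,e^{-\omega/2}\prod_i(d_i+\omega)^{1/2}.$$

*Proof.* By orthogonal invariance we may take $B$ diagonal. For $M=B+\Gamma$, write
$$|\det M|=(2\pi)^{-N/2}\int d\psi\;e^{-|M^T\psi|^2/2}(\det M)^2 .$$
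Set $z=\psi/\sqrt{1+|\psi|^2}$, $\eta=1-|z|^2$ and $H=(1-zz^T)^{1/2}$. Then $d\psi=\eta^{-N/2-1}dz$ and $\det H^2=\eta$. The weight $e^{-|M^T\psi|^2/2}$ has mean $\eta^{N/2}e^{-\sum d_iz_i^2/2}$. Under this weight, $M$ has the law of $H(HB+\Gamma)$.

Expansion in minors gives $\langle\det(B'+\Gamma)^2\rangle=\int_0^\infty e^{-\nu}\det(B'^TB'+\nu)\,d\nu$ for any $B'$. For $B'=HB$, the determinant is a rank-one perturbation of a diagonal one. We find
$$\langle|\det M|\rangle=\int_{|z|<1}\frac{dz\;e^{-\sum d_iz_i^2/2}}{(2\pi)^{N/2}}\int_0^\infty d\nu\,e^{-\nu}\prod_i(d_i+\nu)\Big(\eta+\sum_i\frac{\nu z_i^2}{d_i+\nu}\Big).$$
Put $\gamma_i=1/(d_i+\omega)$ and $z_i=\sqrt{\gamma_i}\,\xi_i$. After division by $e^{-\omega/2}\prod_i\gamma_i^{-1/2}$, this becomes
$$\int_0^\infty d\nu\,\Lambda(\nu)\Big\langle\mathbb 1_{\eta>0}\,e^{-\omega\eta/2}\Big(\eta+\sum_i\frac{\nu\gamma_i\xi_i^2}{d_i+\nu}\Big)\Big\rangle,\qquad\Lambda(\nu)=e^{\omega-\nu}\prod_i\frac{d_i+\nu}{d_i+\omega}. \tag{30}$$
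Here the $\xi_i$ are independent standard Gaussians and $\eta=1-\sum_i\gamma_i\xi_i^2$.

Let $\chi=\sum_i\gamma_i^2$. We have $\gamma_i\le C/N$, $1/N\le\chi\le C/N$ and $\omega\chi\ge c$. The characteristic function of $\eta/\sqrt{2\chi}$ converges to the standard Gaussian one. For large $N$ its modulus at $k$ satisfies
$$\prod_i(1+2k^2\gamma_i^2/\chi)^{-1/4}\le(1+k^2/2)^{-1},$$
so the densities converge uniformly. The same holds with an extra weight $\xi_i^2$, which multiplies the characteristic function by a factor of modulus at most one that tends to one.

Since $1/\omega\ll\sqrt\chi$, it follows that, uniformly in $i$,
$$\big\langle\mathbb 1_{\eta>0}\,e^{-\omega\eta/2}\xi_i^2\big\rangle\sim\frac2{\omega\sqrt{4\pi\chi}} .$$
The term $\eta$ in (30) is smaller by a factor $O(1/N)$.

The sum $\sum_i\nu\gamma_i/(d_i+\nu)$ is at most one, and it is asymptotic to $\omega\chi$ when $\nu-\omega=O(\sqrt N)$. Finally, $\Lambda$ is log-concave and $\Lambda(\omega+k/\sqrt\chi)\to e^{-k^2/2}$. Log-concavity supplies an integrable exponential bound, so (30) is asymptotic to
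$$\sqrt{\frac{2\pi}\chi}\cdot\omega\chi\cdot\frac2{\omega\sqrt{4\pi\chi}}=\sqrt2.\qquad∎$$

To finish the proof, apply (26) at $\epsilon'=N^{-2}$ with
$$\Phi(B)=\big\langle|\det(B+\sqrt\kappa\,G)|\big\rangle\,e^{-U(\kappa s_G,B,\epsilon')}.$$
The left side of (26) is then $D_0$. By (17), $\Phi\le N^C$ for every $B$.

Suppose that $g\ge2g_0$ at $(\kappa s_G,B,\epsilon')$. By (23), $g$ has a limit $g_*\ge g_0$ as the regulator decreases to zero. Let $d_i$ be the eigenvalues of $NBB^T/\kappa$, and let $\omega=N\kappa g_*^2$. In this limit (6) reads
$$\sum_i\frac1{d_i+\omega}=1,\qquad e^U=(\kappa/N)^{N/2}e^{-\omega/2}\prod_i(d_i+\omega)^{1/2}.$$
By (19), replacing $\epsilon'$ by zero changes each $U$ by $O(1/N)$. Lemma 2 therefore gives $\Phi(B)=\sqrt2+o(1)$ for all such $B$. By (27) the remaining $B$ contribute $O(N^Ce^{-cN})$. Hence
$$R_0=\big(\sqrt2+o(1)\big)W_{\epsilon'} .$$
Together with (28), (29) and $c\le W_{\epsilon'}\le C$, this proves Theorem 2(b). ∎

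## 3. Outlook

Both features of the calculation in [3] extend to anisotropic forces. The off-diagonal overlap drops out at $n=0$ because the Jacobian of a stationary Gaussian force is a sum of independent rank-one matrices. The complexity is then a sum of isotropic complexities $\sigma(m_i)$, minimized over one positive matrix. The missing $\sqrt2$ comes from the order of the limits, as suggested in [3]. Under the hypotheses of Theorem 2(b), it depends neither on the linear force nor on the covariance.

Three questions remain open. We have expressed the remaining prefactor $W_\epsilon$ as an average over a diffusion, but have not reduced it to a ratio of fluctuation determinants. The lower bound in (3) excludes sparse and spatially extended systems, where several nearly zero modes can appear. Finally, our results concern the mean count, and [6] indicates that the typical count can be exponentially smaller even in the isotropic model.
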